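# Selecting Maximum Norm Fixed Points of Nonexpansive Mappings on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a compact convex subset $C$ of a Hilbert space. We reverse the sign of the parameter in the implicit scheme of Yang, Liou, and Yao and study the equation $x=\beta Tx+(1-\beta)P_C[(1+t)x]$ as $t\to0^+$. Given the fixed point set, we determine exactly the worst possible lower limit of the norm of the largest solution. This yields a necessary and sufficient condition for the largest solutions to approach the maximum norm fixed points for every mapping with that fixed point set. The condition holds for sets of dimension at most three with a unique point of maximum norm, and for almost every translate of a finite-dimensional set. It fails for a smooth convex body in $\mathbb R^4$ with a unique point of maximum norm.

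## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. Suppose that $F=\operatorname{Fix}(T)$ is nonempty. Browder [1] proved that, for $u\in C$, the solution of
$$x=tu+(1-t)Tx \tag{1.1}$$
converges as $t\to0^+$ to the point of $F$ nearest to $u$. Halpern [2] gave an explicit counterpart. To reach the minimum norm fixed point when $0\notin C$, Yang, Liou, and Yao [3] fixed $\beta\in(0,1)$ and replaced (1.1) by
$$x=\beta Tx+(1-\beta)P_C[(1-t)x], \tag{1.2}$$
where $P_C$ is the metric projection.

The opposite problem is to find
$$p\in F,\qquad \|p\|=\rho(F):=\max_{y\in F}\|y\|. \tag{1.3}$$
For example, let $F$ be the solution set of a constrained linear inverse problem, and place the origin at an estimate of the solution. Then $\rho(F)$ is the largest error of the estimate that is compatible with the data.

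If $t$ is negative, the right side of (1.1) may leave $C$. The right side of (1.2) stays in $C$, because of the projection. We can therefore reverse the sign and consider
$$x=S_tx,\qquad S_tx:=\beta Tx+(1-\beta)P_C[(1+t)x],\qquad t>0. \tag{1.4}$$
The mapping $S_t$ need not be a contraction, and *we assume from now on that $C$ is compact* (see Remark 3.7). By Schauder's theorem, the solution set $Z_t$ of (1.4) is nonempty and compact. Put
$$m(t)=\max_{x\in Z_t}\|x\|.$$
Since (1.2) selects the smallest fixed point, it is natural to ask whether the largest solution of (1.4) selects the largest one. In other words, does $m(t)\to\rho(F)$?

Let us recall the closest earlier work. The viscosity and hybrid steepest descent methods [4, 5] select a fixed point by means of a contraction or a strongly monotone operator, so they do not cover (1.3). Recent work on nonconvex objectives over solution sets [6, 7] concerns stationary points, with a lower-level problem that is itself a minimization. When $I-T$ is a gradient and the projection is inactive, (1.4) is the Euler equation of a penalized problem, and one can look for its global minimizers. A general nonexpansive mapping gives no such functional.

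Our answer is instead modelled on the theory of essential fixed points of Fort [8] and O'Neill [9], in which a nonzero index characterizes stability under all small continuous perturbations. Here the perturbations are much more restricted: they must all come from one nonexpansive mapping with a prescribed fixed point set.

The purpose of this paper is to answer the question in terms of $F$. We define a number $\rho_*(F)$ by means of a degree and prove that
$$\min_{(C,T):\ \operatorname{Fix}(T)=F}\ \liminf_{t\to0^+}m(t)=\rho_*(F) \tag{1.5}$$
for every nonempty compact convex set $F$, of finite or infinite dimension. We then relate $\rho_*(F)$ to Euler characteristics and decide in several cases whether $\rho_*(F)=\rho(F)$. These are selection theorems. We do not give a procedure for computing the largest solution of (1.4).

## 2. Preliminaries

Throughout, $\dim H\ge2$, and $F$ is a nonempty compact convex subset of $H$. The projection $P_F$ is characterized by
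$$P_Fz\in F,\qquad\langle z-P_Fz,\,y-P_Fz\rangle\le0,\quad y\in F. \tag{2.1}$$
It follows that $P_F$, $I-P_F$, and $2P_F-I$ are nonexpansive. If $G$ is another compact convex set and $d_H$ is the Hausdorff distance, then (2.1) also gives
$$\|P_Fz-P_Gz\|^2\le d_H(F,G)\,\big(d(z,F)+d(z,G)\big). \tag{2.2}$$

We use the Leray–Schauder degree and its existence, additivity, homotopy, and reduction properties [10]. We also use the following standard facts.

- **(F1)** (Poincaré–Hopf [11].) A continuous vector field that points outward along the boundary of a compact $C^1$ domain $D\subset\mathbb R^d$ has degree $\chi(D)$, the Euler characteristic of $D$.
- **(F2)** ([11].) In a connected open subset of $\mathbb R^d$, $d\ge2$, a compactly supported diffeomorphism can move any finite set into any given ball of that subset. A smooth field of degree zero on a ball can be changed smoothly, inside the ball, into a field without zeros there (Hopf).
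- **(F3)** (Kirszbraun; see [12].) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

The *stationary set* of $F$ is
$$\Sigma=\{x\in F:\langle x,y-x\rangle\le0\text{ for all }y\in F\}.$$
It is compact and contains every point of maximum norm. By (2.1), it is the fixed point set of $x\mapsto P_F(\kappa x)$ for each $\kappa>1$. In particular, it is the zero set of the nonexpansive field
$$f_F(x)=x-P_F(2x).$$
For $x\in F$, (2.1) gives
$$\langle x,P_F(2x)-x\rangle\ge\|P_F(2x)-x\|^2. \tag{2.3}$$

A *block* is a subset $K$ of $\Sigma$ that is both open and closed in $\Sigma$. Its *index* is $i(K)=\deg(f_F,V,0)$, where $V\supset K$ is any bounded open set with $\overline V\cap\Sigma=K$. By the reduction property, the index can be computed in any closed subspace containing $F$. Since $P_F$ is bounded, $i(\Sigma)=1$. Define
$$\rho_*(F)=\sup\Big\{\min_{x\in K}\|x\| : K\text{ is a block and } i(K)\ne0\Big\}. \tag{2.4}$$

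The first lemma removes the zeros of $f_F$ beyond the radius $\rho_*(F)$ without increasing the Lipschitz constant. We write $L=\rho(F)+2$.

**Lemma 2.1.** *Let $c>\rho_*(F)$ and $\delta>0$. Let $E$ be a subspace with $2\le\dim E<\infty$. If $\sup_{y\in F}d(y,E)$ is small enough, then there is a nonexpansive mapping $g:E\to E$ such that*
$$\|g(u)-f_F(u)\|\le\delta\ \text{ if }\|u\|\le L,\qquad g(u)\ne0\ \text{ if }\|u\|\ge c.$$

*Proof.* Put $\eta=\min\{1/2,\delta/(2L+3)\}$ and $G=P_E(F)$. By (2.2), we may assume that $\|f_G-f_F\|<\eta$ on the closed ball of radius $L$ in $H$. The open set
$$\Omega=\{u\in E:\|f_G(u)\|<\eta\}$$
lies in the ball of radius $\rho(F)+\eta$.

Let $\Omega_0$ be a component of $\Omega$ that does not meet $\{\|u\|<c\}$. Set $V=\Omega_0+\{q\in E^\perp:\|q\|<\eta\}$. Since $f_G(u+q)=f_G(u)+q$, we have $\|f_G\|\ge\eta$ on $\partial V$. Therefore
$$\deg(f_G|_E,\Omega_0,0)=\deg(f_G,V,0)=\deg(f_F,V,0)=0. \tag{2.5}$$
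The last equality holds because $\Sigma\cap V$ is a block whose points all have norm at least $c>\rho_*(F)$.

By mollification and Sard's theorem, choose a smooth Lipschitz field $Y$ on $E$ with $\|Y-f_G\|<\eta$ and with $0$ as a regular value. It has finitely many zeros, all in $\Omega$, and $\langle Y,f_G\rangle>0$ outside $\Omega$.

We modify $Y$ by (F2) in each component of $\Omega$ that contains a zero. If the component meets $\{\|u\|<c\}$, we compose $Y$ with a diffeomorphism so as to move its zeros into that set. Otherwise we move them into one ball and remove them, which (2.5) allows. The new field $Y$ is Lipschitz, is unchanged outside a compact subset of $\Omega$, and has no zero with $\|u\|\ge c$.

Let $B$ be the closed ball of radius $\eta$ about $0$ in $E$, and put
$$g=(1-\eta)(I-P_B)f_G+\lambda Y.$$
For small $\lambda>0$, this mapping is nonexpansive, and $\|g(u)-f_F(u)\|\le(2L+3)\eta\le\delta$ when $\|u\|\le L$. On $\Omega$ we have $g=\lambda Y$, and outside $\Omega$ we have $\langle g,f_G\rangle>0$. Hence $g$ and $Y$ have the same zeros. □

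The second lemma is a farthest point version of a result of Ferry [13] on distance functions. The density argument is the one used for borderline cases of Sard's theorem; compare [14].

**Lemma 2.2.** *If $F\subset\mathbb R^3$, then $\{\|x\|:x\in\Sigma\}$ has Lebesgue measure zero.*

*Proof.* For $x,y\in\Sigma$,
$$\|y\|^2-\|x\|^2=2\langle x,y-x\rangle+\|y-x\|^2\le\|y-x\|^2.$$
Moreover, $\Sigma\setminus\{0\}$ lies in $\partial F$, which is the image under $P_F$ of the surface of a large cube. It is thus enough to show that $q(A)$ is null whenever $A\subset\mathbb R^2$ is compact and $q:A\to\mathbb R$ satisfies $|q(a)-q(a')|\le\|a-a'\|^2$.

Fix an integer $n\ge1$, and let $a$ be a density point of $A$. For small $r$, every point of the disc $B(a,r)$ is within $r/n$ of $A$. Hence every $a'\in A\cap B(a,r)$ is joined to $a$ by $n$ steps in $A$ of length at most $3r/n$, and $|q(a')-q(a)|\le9r^2/n$.

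By Vitali's theorem, disjoint discs of this kind, with $r\le1$, cover almost all of $A$. The image of the covered part has measure $O(1/n)$. The remaining part can be covered by discs with $\sum r_i^2$ arbitrarily small, so its image is null. Now let $n\to\infty$. □

## 3. Main Results

We first bound $m(t)$ for an arbitrary mapping. We then show that the bounds cannot be improved, and finally we evaluate them.

**Theorem 3.1.** *Let $C\subset H$ be nonempty, compact, and convex, let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)=F$, and let $\beta\in(0,1)$.*

*(i) If $t_n\to0^+$ and $x_n\in Z_{t_n}$, then every cluster point of $\{x_n\}$ belongs to $\Sigma$.*

*(ii) Every neighborhood of a block of nonzero index meets $Z_t$ for all small $t>0$.*

*Consequently,*
$$\rho_*(F)\le\liminf_{t\to0^+}m(t)\le\limsup_{t\to0^+}m(t)\le\rho(F). \tag{3.1}$$

*Proof.* We prove (i) for the more general equation
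$$x_n=\mu_nS_{t_n}x_n+(1-\mu_n)P_F[(1+t_n)x_n],\qquad x_n\in C,\quad\mu_n\in[0,1]. \tag{3.2}$$
Take $y\in F$, and put $z_n=(1+t_n)x_n$ and
$$e_n=\|z_n-y\|^2-\|x_n-y\|^2=2t_n\langle x_n,x_n-y\rangle+t_n^2\|x_n\|^2.$$
Then
$$\begin{aligned}
\|S_{t_n}x_n-y\|^2&\le\|x_n-y\|^2+(1-\beta)e_n-\beta(1-\beta)\|Tx_n-P_Cz_n\|^2,\\
\|P_Fz_n-y\|^2&\le\|x_n-y\|^2+e_n-d(z_n,F)^2.
\end{aligned}$$
By (3.2) and the convexity of the squared norm,
$$\mu_n\beta(1-\beta)\|Tx_n-P_Cz_n\|^2+(1-\mu_n)\,d(z_n,F)^2\le(1-\mu_n\beta)e_n. \tag{3.3}$$
Suppose that $x_n\to x$ and $\mu_n\to\mu$ along a subsequence. Since $e_n\to0$, (3.3) gives $Tx=x$ if $\mu>0$ and $d(x,F)=0$ if $\mu<1$. Thus $x\in F$. Also, (3.3) gives $e_n\ge0$. Dividing by $t_n$, we get $\langle x,x-y\rangle\ge0$ in the limit, so $x\in\Sigma$.

Next, let $i(K)\ne0$, and let $V$ be an arbitrarily small open neighborhood of $K$ with $\overline V\cap\Sigma=K$. The homotopy
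$$x\mapsto\mu S_t(P_Cx)+(1-\mu)P_F[(1+t)x],\qquad\mu\in[0,1],$$
takes its values in the compact set $C$. By what we have just proved, it has no fixed point on $\partial V$ when $t$ is small. Neither has $x\mapsto P_F(\kappa x)$ for any $\kappa>1$. Hence
$$\deg(I-S_tP_C,V,0)=i(K)\neq0.$$
This proves (ii), and (3.1) follows from (i) and (ii). □

The upper bound in (3.1) is attained for $C=F$ and $T=I$, since then $Z_t=\Sigma$. Our main result is that the lower bound is always attained too.

**Theorem 3.2.** *Let $F\subset H$ be nonempty, compact, and convex, and let $\beta\in(0,1)$. There are a compact convex set $C$ and a nonexpansive mapping $T:C\to C$ such that*
$$\operatorname{Fix}(T)=F,\qquad\liminf_{t\to0^+}m(t)=\rho_*(F).$$
*If $F$ lies in a subspace $E$ with $2\le\dim E<\infty$, then $C$ can be taken to be a ball of $E$.*

*Proof.* We prescribe $T$ on a sequence of shells that shrink to $F$. Each shell is built from a mapping given by Lemma 2.1, through Minty's correspondence between nonexpansive mappings and monotone sets [15].

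*Step 1: The shells.* Put $\varepsilon_0=1$, $\varepsilon_1=1/2$, and $E_0=\{0\}$. Suppose that $\varepsilon_k$ is given, and let $\delta_k\in(0,\varepsilon_k]$ be a small number, specified below. Choose a finite-dimensional subspace $E_k\supset E_{k-1}$ with $\sup_{y\in F}d(y,E_k)\le\varepsilon_k$, to which Lemma 2.1 applies with $c=\rho_*(F)+1/k$ and $\delta=\delta_k$. In the last case of the theorem, take $E_k=E$. Let $g_k:E_k\to E_k$ be the resulting mapping.

On the set
$$W_k=\{u\in E_k:\|u\|\le L,\ d(2u,F)\ge1/k\},$$
define
$$\xi_k(u)=(1+\varepsilon_k)u-(1-\varepsilon_k)g_k(u),\qquad w_k(u)=(1+\varepsilon_k)\big(u+g_k(u)\big). \tag{3.4}$$
Write $n(u)=2u-P_F(2u)$, so that $1/k\le\|n(u)\|\le3L$ on $W_k$. Replacing $g_k$ by $f_F$ in (3.4), we find
$$\|\xi_k(u)-P_F(2u)-\varepsilon_kn(u)\|\le\delta_k,\qquad\|w_k(u)-(1+\varepsilon_k)n(u)\|\le2\delta_k. \tag{3.5}$$
In particular,
$$d(\xi_k(u),F)\le4L\varepsilon_k,\qquad\|w_k(u)\|\le6L. \tag{3.6}$$

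For $y\in F$, (2.1) gives
$$\langle n(u),P_F(2u)+\varepsilon_kn(u)-y\rangle\ge\varepsilon_k/k^2.$$
In view of (3.5), we can choose $\delta_k$ and a number $a_k>0$, depending only on $k$, $\varepsilon_k$, and $L$, so that
$$\langle w_k(u),\xi_k(u)-y\rangle\ge a_k\qquad\text{whenever }u\in W_k,\ d(y,F)\le a_k. \tag{3.7}$$
We complete the induction by setting $\varepsilon_{k+1}=\min\{\varepsilon_k/2,\ a_k/(4L)\}$.

Let $\Delta$ denote the difference of the values at two points of $W_k$. Since $g_k$ is nonexpansive,
$$\langle\Delta\xi_k,\Delta w_k\rangle=(1+\varepsilon_k)\big(\|\Delta u\|^2-\|\Delta g_k\|^2\big)+\frac{\varepsilon_k}{1+\varepsilon_k}\|\Delta w_k\|^2\ge\frac{\varepsilon_k}{2}\|\Delta w_k\|^2. \tag{3.8}$$

*Step 2: The set $C$ and the mapping $T$.* Put $\Pi_k=P_{E_k}$ and
$$C=\Big\{\sum_{j\ge1}z_j:\ z_j\in E_j\cap E_{j-1}^\perp,\ \|z_j\|\le6L\varepsilon_{j-1}\Big\}.$$
This set is compact and convex, and $P_C$ acts on each summand separately. For $y\in F$, the $j$th summand has norm at most $L\varepsilon_{j-1}$. Hence $C$ contains $F$, and it contains every point of $E_k$ within distance $5L\varepsilon_k$ of $F$.

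Choose a decreasing sequence $s_k\to0^+$ and put $t_k=\beta s_k/(1-\beta)$. We make the sequence decrease so rapidly that
$$s_k\le\varepsilon_k/6,\qquad t_k\le\varepsilon_k/3,\qquad(12Ls_k)^2\le2\big(s_ka_k-6Ls_{k+1}\operatorname{diam}C\big). \tag{3.9}$$
By (3.6), the points $\xi_k(u)$, $\xi_k(u)-s_kw_k(u)$, and $(1+t_k)\xi_k(u)$ then belong to $C\cap E_k$.

Consider the pairs $(y,0)$ with $y\in F$, together with the pairs of *level $k$*,
$$(X,b)=\big(\xi_k(u)+q,\ s_kw_k(u)\big),\qquad u\in W_k,\quad q\in(I-\Pi_k)C.$$
For each pair, both $X$ and $X-b$ lie in $C$. We claim that any two pairs satisfy
$$\|b-b'\|^2\le2\langle X-X',b-b'\rangle. \tag{3.10}$$

This is clear for two pairs from $F$. For two pairs of the same level, it follows from (3.8), because $q,q'\perp E_k$ and $s_k\le\varepsilon_k$. Suppose now that $(X,b)$ has level $k$ and that $(X',b')$ has a higher level or comes from $F$. Then (3.6) and (3.7) give $\langle X-X',b\rangle\ge s_ka_k$. Also $\|b'\|\le6Ls_{k+1}$ and $\|b-b'\|\le12Ls_k$. Thus (3.10) follows from (3.9).

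Inequality (3.10) says that $X\mapsto X-b$ is well defined and nonexpansive. Extend this mapping by (F3), compose with $P_C$, and restrict to $C$. Call the result $T$.

*Step 3: $\operatorname{Fix}(T)=F$.* Clearly $F\subset\operatorname{Fix}(T)$. Suppose that $Ty=y$ and $y\notin F$. Nonexpansiveness gives
$$\langle w_k(u),\xi_k(u)-y\rangle\ge0,\qquad u\in W_k.$$
Let $\nu=(y-P_Fy)/\|y-P_Fy\|$ and $u_k=\Pi_k(P_Fy+\nu)/2$. Then $2u_k\to P_Fy+\nu$, so $u_k\in W_k$ for large $k$. By (3.5), $\xi_k(u_k)\to P_Fy$ and $w_k(u_k)\to\nu$. We obtain $\langle\nu,P_Fy-y\rangle\ge0$, a contradiction.

*Step 4: $\limsup_k m(t_k)\le\rho_*(F)$.* Suppose, on the contrary, that along a subsequence there are $x_k\in Z_{t_k}$ with $x_k\to x$ and $\|x\|>\rho_*(F)$. By Theorem 3.1, $x\in\Sigma$, so $d(2x,F)=\|x\|>0$. Put
$$u_k=\frac{\Pi_kx_k}{1+\varepsilon_k}.$$
Then $u_k\to x$. For large $k$, we therefore have $u_k\in W_k$ and $v:=g_k(u_k)\ne0$.

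Fix such a $k$, and put $X=\xi_k(u_k)+(I-\Pi_k)x_k$ and $\tau=(1-\beta)t_k=\beta s_k$. By (3.4),
$$x_k-X=(1-\varepsilon_k)v,\qquad w_k(u_k)-\xi_k(u_k)=2v.$$
Since $(1+t_k)\xi_k(u_k)\in C$,
$$\Pi_kS_{t_k}X=\beta\big(\xi_k(u_k)-s_kw_k(u_k)\big)+(1-\beta)(1+t_k)\xi_k(u_k)=\xi_k(u_k)-2\tau v.$$
It follows that
$$\Pi_k(S_{t_k}x_k-S_{t_k}X)=(1-\varepsilon_k+2\tau)v.$$
But $S_{t_k}$ is $(1+\tau)$-Lipschitz, so
$$1-\varepsilon_k+2\tau\le(1+\tau)(1-\varepsilon_k),$$
which is false. Together with (3.1), this proves the theorem. □

Theorems 3.1 and 3.2 establish (1.5) and give the following criterion.

**Corollary 3.3.** *Let $F\subset H$ be nonempty, compact, and convex, and let $\beta\in(0,1)$. The following are equivalent:*

*(a) $m(t)\to\rho(F)$ as $t\to0^+$, for every nonexpansive self-mapping $T$ of a compact convex set with $\operatorname{Fix}(T)=F$;*

*(b) $\rho_*(F)=\rho(F)$.*

*If these conditions hold and $F$ has a unique point $p$ of maximum norm, then any choice of largest solutions $x_t\in Z_t$ converges in norm to $p$.*

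Next, we express indices through the shape of the part of $F$ outside a ball.

**Theorem 3.4.** *Let $F$ be finite-dimensional, and let $c>0$ not be the norm of a point of $\Sigma$. For every component $D$ of $F_c=\{y\in F:\|y\|>c\}$, the set $\Sigma\cap D$ is a block and*
$$i(\Sigma\cap D)=\chi(D).$$
*In particular, $\rho_*(F)>c$ if some component of $F_c$ has nonzero Euler characteristic.*

*Proof.* We may assume that $H=\mathbb R^d$. The function
$$\psi(x)=\tfrac14d(2x,F)^2-\tfrac12\|x\|^2=\min_{y\in F}\Big(\tfrac12\|x-y\|^2-\tfrac14\|y\|^2\Big) \tag{3.11}$$
is coercive and of class $C^1$, with $\nabla\psi=f_F$. The minimum is attained at $y=P_F(2x)$. On $\Sigma$ we have $\psi(x)=-\|x\|^2/4$, so $-c^2/4$ is a regular value. By (F1), the degree of $f_F$ on each component of $\Omega=\{\psi<-c^2/4\}$ equals the Euler characteristic of that component.

By (3.11), $F_c\subset\Omega$. For $x\in\Omega$, the same formula shows that $P_F(2x)\in F_c$ and that the segment from $x$ to $P_F(2x)$ lies in $\Omega$. For $x\in F_c$, this segment lies in $F_c$, by (2.3). Hence the inclusion $F_c\subset\Omega$ is a homotopy equivalence. Since $\Sigma\cap\Omega=\Sigma\cap F_c$, the result follows. □

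For example, let $F$ be the unit ball of $\mathbb R^d$, $d\ge2$. Then $\Sigma=\{0\}\cup S^{d-1}$, and $\rho_*(F)$ is $1$ for odd $d$ and $0$ for even $d$. The disc shows that the criterion can fail in the plane when there are many points of maximum norm. The next two theorems show that, when this point is unique, the first failure occurs in dimension four.

**Theorem 3.5.** *We have $\rho_*(F)=\rho(F)$ in each of the following cases:*

*(i) $F$ is a polytope;*

*(ii) $F$ has affine dimension at most three, and the set of its points of maximum norm has an isolated point.*

*Proof.* (i) A point $p$ of maximum norm is a vertex, and $\langle p,y-p\rangle<0$ for every other vertex $y$. By (2.1), $P_F(2x)=p$ for $x$ near $p$. Thus $\{p\}$ is a block of index $1$.

(ii) Let $o$ be the point of least norm in the affine hull of $F$. Then $f_F(x)=f_{F-o}(x-o)$, and $\|x\|^2=\|o\|^2+\|x-o\|^2$ on $F$. We may therefore assume that $F\subset\mathbb R^3$, and also that $\rho=\rho(F)>0$.

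Let $p$ be the isolated point of maximum norm, and let $h$ be the support function of $F$. For $\theta\in S^2$, we have $h(\theta)\le\rho$, with equality exactly when $\rho\theta\in F$. For $r>0$, the point $r\theta$ lies in $\Sigma$ exactly when $r\theta\in F$ and $r=h(\theta)$.

Fix $\varepsilon\in(0,\rho)$. Choose a small closed spherical cap $W$ about $p/\rho$ such that $h>\rho-\varepsilon$ on $W$ and $h<\rho$ on $\partial W$. By Lemma 2.2, there is a number $c$ with
$$\max_{\partial W}h<c<\rho$$
that is not the norm of a point of $\Sigma$. Take convex bodies $G_k\to F$ whose support functions $h_k$ are smooth away from the origin [16, Section 3.4]. Recall that $\nabla h_k(x)$ is the point of $G_k$ that maximizes $\langle x,\cdot\rangle$.

For large $k$, the number $c$ is a regular value of $h_k|_{S^2}$. Otherwise $\nabla h_k(\theta_k)=c\theta_k$ along a subsequence, and a limit of these points would be a point of $\Sigma$ of norm $c$. Also, for large $k$, the component of $\{\theta\in S^2:h_k(\theta)\ge c\}$ containing $p/\rho$ lies in the interior of $W$.

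Fill the holes of this component within $W$. Because $W$ is two-dimensional, the result is a smooth closed disc $D_k$. On its boundary, $h_k=c$ and the spherical gradient $\nabla_Sh_k$ points inward. Put
$$V_k=\{r\theta:\theta\in\operatorname{int}D_k,\ |r-\rho|<\varepsilon\}.$$
For large $k$, we have $|h_k-\rho|<\varepsilon$ on $W$. The field
$$x-\nabla h_k(x)=(r-h_k(\theta))\theta-\nabla_Sh_k(\theta),\qquad x=r\theta,$$
then points outward across each face of the solid cylinder $V_k$. Its degree on $V_k$ is therefore $1$.

We claim that, for large $k$, the linear homotopy from this field to $f_F$ has no zero on $\partial V_k$. Otherwise a subsequence of such zeros converges to a point
$$x=r\theta=\mu P_F(2x)+(1-\mu)z,$$
where $\mu\in[0,1]$, $z\in F$, and $\langle x,z\rangle=h(x)$. In particular, $x\in F$ and
$$\mu\langle x,P_F(2x)-x\rangle+(1-\mu)\langle x,z-x\rangle=0.$$
Both terms are nonnegative. If $\mu>0$, then (2.3) gives $x\in\Sigma$. If $\mu=0$, then $x=z$, and again $x\in\Sigma$. Hence $r=h(\theta)$.

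However, $x$ is a limit of boundary points, so $\theta\in W$ and either $h(\theta)=c$ or $r=\rho\pm\varepsilon$. Both alternatives are impossible, and the claim follows.

Thus $\Sigma\cap V_k$ is a block of index $1$, and $\rho_*(F)\ge\rho-\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. □

**Theorem 3.6.** *There is a convex body $F\subset\mathbb R^4$ that contains the unit ball, has a $C^\infty$ boundary of positive curvature, has a unique point of maximum norm, and satisfies $\rho_*(F)=0$. Consequently, for each $\beta\in(0,1)$, there is a nonexpansive self-mapping $T$ of a ball in $\mathbb R^4$ with $\operatorname{Fix}(T)=F$ and $\liminf_{t\to0^+}m(t)=0$.*

*Proof.* In $S^3$, choose closed tubes $V_k$ around small circles, and thinner concentric closed tubes $V_k'$, such that
$$V_{k+1}\subset\operatorname{int}V_k',\qquad\operatorname{diam}V_k\to0.$$
Their intersection is a single point $\theta_0$. Let $\phi_k$ be a smooth function of the distance to the $k$th circle that equals $1$ on $V_k'$, vanishes outside $\operatorname{int}V_k$, and has nonzero gradient in between.

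Choose $\epsilon_k>0$ so small that $\phi=\sum_k\epsilon_k\phi_k$ converges in $C^\infty$ and is small in $C^2$. Then
$$F=\{r\theta:\theta\in S^3,\ 0\le r\le1+\phi(\theta)\}$$
is a smooth convex body of positive curvature. Its only point of maximum norm is $p=(1+\phi(\theta_0))\theta_0$.

The set $\Sigma$ consists of $0$ and the boundary points lying over critical points of $\phi$. Apart from $\theta_0$, these critical points form the connected sets
$$S^3\setminus\operatorname{int}V_1,\qquad V_k'\setminus\operatorname{int}V_{k+1}\quad(k\ge1).$$
Denote the corresponding parts of $\Sigma$ by $K_0,K_1,\dots$. On $K_k$, the norm equals $c_k=1+\epsilon_1+\dots+\epsilon_k$.

For $c>0$, the set $F_c$ is homotopy equivalent to $\{\theta:1+\phi(\theta)>c\}$. This set is $S^3$ when $c<1$, and it is an open solid torus when $c_{k-1}<c<c_k$. In both cases its Euler characteristic is zero. By Theorem 3.4, each block
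$$B_k=\{p\}\cup\bigcup_{j\ge k}K_j$$
has index zero. So has each $K_k=B_k\setminus B_{k+1}$.

The $K_j$ are connected and shrink to $p$. Hence a block that does not contain $0$ is a disjoint union of finitely many $K_j$ and at most one $B_k$, and its index is zero. Therefore $\rho_*(F)=0$, and Theorem 3.2 supplies $T$. □

**Remark 3.7.** Theorem 3.1 fails without compactness, even when $F$ is a single point. In $\ell^2$, let $R$ be the right shift, let $C$ be the closed unit ball about $e_1$, and put $Tx=e_1+R(x-e_1)$. Then $F=\{e_1\}$, and this block has index $1$. For $x$ near $e_1$ and small $t$, equation (1.4) becomes $x=\lambda Tx$ with $\lambda>1$. This forces the coordinates $x_n=\lambda^{n-1}(\lambda-1)$ for $n\ge2$, so there is no such solution in $\ell^2$.

## 4. Applications

We first look for the fixed point farthest from a given $u\in H$. Moving the origin to $u$ turns (1.4) into
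$$x=\beta Tx+(1-\beta)P_C[x+t(x-u)]. \tag{4.1}$$
Denote its solution set by $Z_t(u)$, and put
$$\Sigma_u=\{x\in F:\langle x-u,y-x\rangle\le0\text{ for all }y\in F\}.$$
In finite dimensions, the failure in Theorem 3.6 disappears for almost every choice of $u$.

**Theorem 4.1.** *Let $F$ be a nonempty compact convex subset of a finite-dimensional subspace $E$ of $H$. There is a Lebesgue null set $N\subset E$ with the following property. If $P_Eu\notin N$, then $\Sigma_u$ is finite and $F$ has a unique point $p_u$ farthest from $u$. Moreover, for every nonexpansive self-mapping $T$ of a compact convex set with $\operatorname{Fix}(T)=F$ and every $\beta\in(0,1)$, as $t\to0^+$,*

*(i) $Z_t(u)\to\Sigma_u$ in the Hausdorff distance;*

*(ii) any choice of points of $Z_t(u)$ farthest from $u$ converges in norm to $p_u$.*

*Proof.* After the translation, the field that defines the indices is $x-P_F(2x-u)$. It depends only on $P_Eu$, as do $\Sigma_u$ and the set of farthest points. So let $u\in E$, and compute the indices in $E$. There the field equals
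$$f_F(x-u/2)+u/2.$$

The mapping $f_F|_E$ is Lipschitz. By Rademacher's theorem and the area formula [17], almost every value is attained only at points where this mapping has an invertible derivative. Hence, for almost every $u$, each point of the compact set $\Sigma_u$ is isolated and has index $\pm1$. Theorem 3.1 now gives (i).

The convex function $u\mapsto\max_{y\in F}(\|y\|^2-2\langle u,y\rangle)$ has $-2y$ as a subgradient whenever $y$ is farthest from $u$. It is differentiable almost everywhere on $E$, so the farthest point is unique for almost every $u$. This point belongs to $\Sigma_u$, and (ii) follows from (i). □

Finally, we consider the constrained least-squares problem treated in [3],
$$\min_{x\in K}\tfrac12\|Ax-b\|^2. \tag{4.2}$$
Here $K\subset H$ is nonempty, compact, and convex, and $A$ is a nonzero bounded linear operator from $H$ into another Hilbert space. For $0<\gamma<2/\|A\|^2$, the mapping
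$$Tx=P_K[x-\gamma A^*(Ax-b)]$$
is nonexpansive, and its fixed point set is the solution set $S_b$ of (4.2). This set is the intersection of $K$ with a translate of $\ker A$. Corollary 3.3 and Theorems 3.5 and 4.1 therefore identify the worst-case error of an estimate $u$.

**Theorem 4.2.** *Let $u\in H$, $\beta\in(0,1)$, and $0<\gamma<2/\|A\|^2$. Among the solutions of*
$$x=\beta P_K[x-\gamma A^*(Ax-b)]+(1-\beta)P_K[x+t(x-u)],$$
*let $x_t$ be one farthest from $u$. Assume one of the following:*

*(i) $K$ is a polytope;*

*(ii) $\dim\ker A\le3$, and only finitely many points of $S_b$ are farthest from $u$;*

*(iii) $\dim\ker A<\infty$, and $P_Eu\notin N$, where $E$ is the linear span of $S_b$ and $N$ is the null set of Theorem 4.1 for $F=S_b$.*

*Then*
$$\lim_{t\to0^+}\|x_t-u\|=\max_{y\in S_b}\|y-u\|,$$
*and every cluster point of $x_t$ as $t\to0^+$ is a least-squares solution that attains this maximum.*
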